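# Bayesian Robustness to Outliers in Linear Regression and Ratio Estimation with an Unknown Variance Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian model is wholly robust if its posterior forgets the outliers as they move to infinity. Desgagné and Gagnon established this property for regression through the origin, with super heavy-tailed errors whose scale is proportional to a known power of the explanatory variable. Later extensions to multiple regression also have a single unknown scale. We let the variance function be unknown and make two contributions. First, we prove whole robustness when both the location and the log-scale are linear in covariates, in any dimension and with no restriction on the relative sizes of the outliers. The two conditions are explicit. They are also necessary for log-Pareto tails and priors that are flat except for a power tail in the heteroscedasticity parameter. Second, we identify a new kind of failure. Two outliers, however many nonoutliers accompany them, can make the posterior of the slope collapse onto finitely many points.

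## 1 Introduction

A model that faces an outlier has to explain it. It can attribute the observation to the tail of the error distribution, or it can move its parameters. Whole robustness means that the first explanation prevails: the posterior converges to the one computed from the nonoutliers. When the scale of the errors is an unknown function of the covariates, the model can also enlarge the scale near the outliers while reducing it elsewhere. We determine when this explanation competes with the first.

The study of such conflicts is reviewed by O'Hagan and Pericchi (2012). Desgagné (2015) obtained whole robustness in the location–scale model by using log-regularly varying errors. Desgagné and Gagnon (2019) treated the model $Y_i=\beta x_i+\sigma|x_i|^\theta\epsilon_i$, with $\theta$ known and outliers moving along linear paths. Their Theorem 1 requires the nonoutliers to outnumber both the positive and the negative slope outliers.

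Gagnon, Desgagné and Bédard (2020) considered homoscedastic regression with $p$ coefficients, $k$ nonoutliers and $\ell$ outliers, under the condition $k\ge\ell+2p-1$. With proper priors having finite inverse moments for $\sigma$, Hamura, Irie and Sugasawa (2022) needed only $k\ge \ell+p$. Gagnon (2025) needed only $k\ge\ell$ when the coefficients also have light-tailed priors. Hamura, Irie and Sugasawa (2024) removed the restriction on $\ell$ in a different model, where the outlier component is free of the parameters. All these results involve one unknown scale. We know of no result for a variance function with its own unknown parameters, even for the exponent $\theta$ above.

In this paper, the log-scale is linear in covariates, as in Harvey (1976). The model is given in Section 2.1 and the error distributions in Section 2.2. Section 2.3 contains the results. Theorem 1 gives whole robustness under one condition on the location and one on the scale. It contains the theorem of Desgagné and Gagnon (2019), and it holds uniformly in the sizes of the outliers. Theorem 2 shows that both conditions are necessary, boundary cases included. Theorem 3 describes the limiting posterior of the coefficients when the scale condition fails.

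In Section 3 we return to ratio estimation, where both conditions reduce to counting observations. The proofs are in Section 5. They rest on a power-counting lemma in the tradition of Weinberg (1960), applied once to the coefficients and once to the log-scales.

## 2 Resolution of Conflicts in Heteroscedastic Linear Regression

### 2.1 Model

We write $\|\cdot\|$ for the maximum norm, $\langle v\rangle=\max(1,\|v\|)$ and $u^+=\max(u,0)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote one- and two-sided bounds up to positive constants.

**(i)** Let $x_i\in\mathbb R^p\setminus\{0\}$ and $z_i\in\mathbb R^d$ be known, with $p\ge1$ and $d\ge0$. Any $n-1$ of the $x_i$ are assumed to span $\mathbb R^p$. The observations are
$$Y_i=x_i^T\beta+\sigma_i\epsilon_i,\qquad \sigma_i=\sigma\exp(z_i^T\theta),\qquad i=1,\dots,n,$$
where $\beta\in\mathbb R^p$, $\sigma>0$ and $\theta\in\mathbb R^d$ are all unknown. We put $\gamma=(\log\sigma,\theta)$ and $\bar z_i=(1,z_i)$, so that $\log\sigma_i=\bar z_i^T\gamma$.

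**(ii)** The errors $\epsilon_i$ are independent of each other and of the parameters. Their common density $f$ is positive, continuous and symmetric. It is log-regularly varying with index $\rho\ge1$ (Section 2.2).

**(iii)** The prior density, proper or not, is not almost everywhere zero. For some $\kappa\ge0$ it satisfies
$$\pi(\beta,\sigma,\theta)\lesssim \sigma^{-1}\max\big(1,\min_i\sigma_i\big)\,\langle\theta\rangle^{-\kappa}.$$

The prior $1/\sigma$ corresponds to $\kappa=0$. If it is multiplied by a normal density for $\theta$, every $\kappa$ is allowed. For $d=0$ the bound reads $\pi\lesssim\max(1,1/\sigma)$. The model of Desgagné and Gagnon (2019) is the case $p=1$, $d=0$, after $y_i$ and $x_i$ are divided by the known number $|x_i|^\theta$.

The indices are split into a set $K$ of $k\ge p+2$ nonoutliers and a set $L$ of $\ell\ge1$ outliers. The nonoutlying values $\mathbf y_k$ are fixed, and $\mathbf y_n$ is the whole sample. Given constants $b_i\neq0$, $i\in L$, we let $\omega\to\infty$ in one of two schemes.

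- **Linear scheme.** Here $y_i=a_i+b_i\omega$ for $i\in L$, with $a_i$ fixed. This is the framework of the regression papers cited above.
- **Free scheme.** Each outlier $y_i$ has the sign of $b_i$, and $\omega=\min_{i\in L}|y_i|$. Limits are taken along every sequence of such samples, so they are uniform in the sizes of the outliers.

Exact collinearities have to be excluded, since they can make the posterior improper (see Fernández and Steel, 1999, for this phenomenon). Each minimal linearly dependent family $(x_i)_{i\in J}$ satisfies a relation $\sum_{J}\chi_ix_i=0$ with $\sum_J|\chi_i|=1$. We only consider samples for which
$$\Big|\sum_{i\in J}\chi_iy_i\Big|\ge\delta\quad\text{for all such }J,\tag{1}$$
where $\delta\in(0,1]$ is fixed and arbitrarily small. For $p=1$ this keeps the ratios $y_i/x_i$ apart, a property also used in the proof of Desgagné and Gagnon (2019).

In the linear scheme, (1) holds for some $\delta$ and all large $\omega$ unless one of the sums is identically zero. In the free scheme, we assume that the sums with $J\subseteq K$ are nonzero, and we take $\delta$ so small that any sample can be made to satisfy (1) by moving each outlier by at most 1. This is possible because the unsuitable moves have volume $O(\delta)$ in $[-1,1]^\ell$.

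We denote the likelihoods by $\mathcal L(\cdot\mid\mathbf y_n)$ and $\mathcal L(\cdot\mid\mathbf y_k)$, their integrals against the prior by $m(\mathbf y_n)$ and $m(\mathbf y_k)$, and the posteriors by $\pi(\cdot\mid\mathbf y_n)$ and $\pi(\cdot\mid\mathbf y_k)$.

### 2.2 Log-Regularly Varying Distributions

**Definition 1** (Desgagné, 2015). Let $h(u)=e^uf(e^u)$. The density $f$ is *log-regularly varying with index $\rho$* if $h(\lambda u)/h(u)\to\lambda^{-\rho}$ as $u\to\infty$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$.

We say that $f$ has *log-Pareto tails* if moreover $h(u)\asymp u^{-\rho}$ for $u\ge1$, which forces $\rho>1$. An example is the log-Pareto-tailed normal (LPTN). The version that agrees with the standard normal on $[-1.96,1.96]$ has $\rho\approx4.08$.

We use Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6). Since $h$ is positive and continuous, it states that for each $\eta>0$,
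$$h(u)/h(v)\lesssim (v/u)^\rho\max(u/v,v/u)^\eta,\qquad u,v\ge1.\tag{2}$$
For log-Pareto tails, (2) also holds with $\eta=0$.

### 2.3 Resolution of Conflicts

Two numbers govern the results. The first concerns the location. For $c\in\mathbb R^p\setminus\{0\}$, let
$$N_x(c)=\{i\in K:x_i^Tc\ne0\},\qquad 
P_x(c)=\begin{cases}\{i\in L:x_i^Tc=b_i\}&\text{(linear scheme)},\\ \{i\in L:b_ix_i^Tc>0\}&\text{(free scheme)}.\end{cases}$$
Moving $\beta$ far in the direction $c$ abandons the nonoutliers in $N_x(c)$ and can fit the outliers in $P_x(c)$. The *location margin* is
$$\mu=\min_{c\ne0}\big\{|N_x(c)|-\max(1,|P_x(c)|)\big\}.$$

The second number concerns the scale. Let $\mathcal G$ be the set of $g=(g_0,g_\theta)\in\mathbb R\times\mathbb R^d$ such that $g_\theta\ne0$ and $\bar z_i^Tg\le0$ for all $i\in K$. For $g\in\mathcal G$, let
$$N(g)=\{i\in K:\bar z_i^Tg<0\},\qquad 
P(g)=\begin{cases}\{i\in L:\bar z_i^Tg=\max_{j\in L}\bar z_j^Tg>0\}&\text{(linear scheme)},\\ \{i\in L:\bar z_i^Tg>0\}&\text{(free scheme)},\end{cases}$$
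and
$$\operatorname{df}(g)=|N(g)|-\operatorname{rank}\{x_i:i\in N(g)\},$$
$$D(g)=d+1-\operatorname{rank}\{\bar z_i:i\in(K\setminus N(g))\cup P(g)\}.$$
The *critical exponent* is
$$\kappa^*=\max_{g\in\mathcal G}\big\{\rho|P(g)|-\rho\operatorname{df}(g)+D(g)\big\},\tag{3}$$
with $\kappa^*=-\infty$ if $d=0$.

Formula (3) can be read as follows. Move $\gamma$ a distance $T$ of order $\log\omega$ in the direction $g$. Each outlier in $P(g)$ can then have a scale of its own size, which gains a factor $T^\rho$. The scales of the nonoutliers in $N(g)$ tend to zero. The coefficients can interpolate all but $\operatorname{df}(g)$ of these observations, and each remaining one costs $T^{-\rho}$. The set of such $\gamma$ has volume of order $T^{D(g)}$.

Let $\mu_0$ and $\kappa_0$ be the values of $\mu$ and $\kappa^*$ obtained when $P_x$ and $P$ are replaced by the empty set. Then $\mu_0\ge\mu$ and, since $\rho\ge1$, $\kappa_0\le\kappa^*$.

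**Proposition 1.** *If $\mu_0\ge1$ and $\kappa>\kappa_0$, both posteriors are proper.*

**Theorem 1.** *In the setting of Section 2.1, and in either scheme, suppose that*

**(i)** $\mu\ge1$;

**(ii)** $\kappa>\kappa^*$.

*Then both posteriors are proper and, as $\omega\to\infty$:*

**(a)** $m(\mathbf y_n)/\prod_{i\in L}f(y_i)\to m(\mathbf y_k)$;

**(b)** $\pi(\beta,\sigma,\theta\mid\mathbf y_n)\to\pi(\beta,\sigma,\theta\mid\mathbf y_k)$, *uniformly on compact subsets of $\mathbb R^p\times(0,\infty)\times\mathbb R^d$;*

**(c)** *for every $0\le\nu<\min(\mu,k-p-1)$,*
$$\int\big(1+\|\beta\|+\min_i\sigma_i\big)^\nu\,\big|\pi(\beta,\sigma,\theta\mid\mathbf y_n)-\pi(\beta,\sigma,\theta\mid\mathbf y_k)\big|\,d\beta\,d\sigma\,d\theta\to0;$$

**(d)** *$(\beta,\sigma,\theta)\mid\mathbf y_n$ converges in distribution to $(\beta,\sigma,\theta)\mid\mathbf y_k$;*

**(e)** $[m(\mathbf y_k)/m(\mathbf y_n)]\,\mathcal L(\beta,\sigma,\theta\mid\mathbf y_n)\to\mathcal L(\beta,\sigma,\theta\mid\mathbf y_k)$, *uniformly on compact sets.*

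For $p=1$ and $d=0$, condition (ii) is void, and condition (i) in the free scheme is exactly the counting condition of Desgagné and Gagnon (2019). Their theorem therefore holds without bounded ratios between the outliers and without monotone tails. The next corollary gives simple sufficient conditions in higher dimension.

**Corollary 1.** *Suppose that any $p$ of the $x_i$, $i\in K$, are linearly independent. Results (a) to (e) hold in both schemes in each of the following cases:*

1. *$k\ge\ell+p$ and $\kappa>\rho\ell+d+1$, whatever the $z_i$;*
2. *$k\ge\ell+p+d+1$ and any $d+1$ of the $\bar z_i$, $i\in K$, are linearly independent, whatever $\kappa\ge0$.*

Case 1 allows $d=n$, with the $z_i$ equal to the coordinate vectors and a nondegenerate normal prior on $\theta$. It thus covers a Gaussian process model for the log-scale. For $d=0$ it replaces the condition $k\ge\ell+2p-1$ of Gagnon, Desgagné and Bédard (2020) by $k\ge\ell+p$, for the same priors. Case 2 covers a flat prior on $\theta$. The results of Hamura, Irie and Sugasawa (2022) and Gagnon (2025) exploit proper priors on $\beta$ and are not contained in ours.

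For the converse we assume that
$$f\text{ has log-Pareto tails}\quad\text{and}\quad\pi(\beta,\sigma,\theta)\asymp\sigma^{-1}\langle\theta\rangle^{-\kappa}.\tag{4}$$
Put $w=m(\mathbf y_k)\prod_{i\in L}f(y_i)/m(\mathbf y_n)$, with $w=0$ if $m(\mathbf y_n)=\infty$. Result (a) says that $w\to1$. We call a sequence of samples *balanced* if $\omega\to\infty$ and $\max_{i\in L}\log|y_i|=O(\log\omega)$. In the linear scheme, every sequence with $\omega\to\infty$ is balanced.

**Theorem 2.** *Assume (4) and $m(\mathbf y_k)<\infty$. If $\mu\le0$ or $\kappa\le\kappa^*$, there is a balanced sequence of samples along which $\limsup w<1$ and each of (a) to (e) fails. If $\kappa<\kappa^*$, it can be chosen so that $w\to0$. In the linear scheme, every sequence with $\omega\to\infty$ has these properties.*

Under (4), conditions (i) and (ii) are thus necessary and sufficient for the posteriors to be proper and wholly robust. One might hope that a failure of (ii) would affect only the scale parameters. The last theorem shows that it reaches the coefficients.

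**Theorem 3.** *Assume (4), $\mu\ge1$ and $\kappa>\kappa_0$, and suppose that the $\bar z_i$, $i\in K$, span $\mathbb R^{d+1}$. Along any balanced sequence, the distributions of $\beta\mid\mathbf y_n$ are tight. Each weak limit along a subsequence on which $w\to w_\infty$ has the form*
$$w_\infty\,\pi(\beta\mid\mathbf y_k)\,d\beta+(1-w_\infty)\,\xi,$$
*where $0\le w_\infty\le1$ and $\xi$ is a probability measure carried by*
$$\mathcal Z=\bigcup_{i\in K}\{\beta:x_i^T\beta=y_i\}.$$

## 3 Finite Population Means and Ratios

Take $p=d=1$ and $z_i=\log|x_i|$, so that $\sigma_i=\sigma|x_i|^\theta$. The slope estimates a population ratio, and multiplying it by the known population mean of $x$ estimates the population mean of $y$. The classical ratio estimator corresponds to normal errors and $\theta=1/2$. Here $\theta$ is learned from the data.

Suppose that the $|x_i|$, $i\in K$, are not all equal, and let $x_{\min}$ and $x_{\max}$ be the smallest and largest of them. Define
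$$k_\uparrow=\#\{i\in K:|x_i|<x_{\max}\},\qquad \ell_\uparrow=\#\{i\in L:|x_i|>x_{\max}\},$$
$$k_\downarrow=\#\{i\in K:|x_i|>x_{\min}\},\qquad \ell_\downarrow=\#\{i\in L:|x_i|<x_{\min}\}.$$
In the linear scheme, $\ell_\uparrow$ counts only those of its outliers at which $|x_i|$ is largest, and $\ell_\downarrow$ only those at which it is smallest.

**Corollary 2.** *In this model, $\mu$ equals $k$ minus the largest number of outliers sharing the same value of $b_i/x_i$ (linear scheme) or the same sign of $b_i/x_i$ (free scheme). Moreover,*
$$\kappa^*=\max_{\bullet\in\{\uparrow,\downarrow\}}\big\{\max(1,\rho\ell_\bullet)-\rho(k_\bullet-1)\big\}.$$
*In particular, for log-Pareto tails and $\pi(\beta,\sigma,\theta)\propto1/\sigma$, the posteriors are proper and wholly robust if and only if*
$$\mu\ge1,\qquad k_\uparrow\ge\ell_\uparrow+2,\qquad k_\downarrow\ge\ell_\downarrow+2.$$

### 3.1 Illustration of the Results

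Suppose first that all the $|x_i|$ are distinct and that $k\ge4$. On linear paths $\kappa^*<0$. The counting condition of Desgagné and Gagnon (2019) then still gives whole robustness when $\theta$ is unknown and the prior is $1/\sigma$. If $\mu\ge2$, result (c) shows that the posterior mean of the ratio also converges.

Repeated values of $x$, which arise for instance with household sizes, change the picture. Take two nonoutliers at $x=1$, any number $k-2\ge2$ of nonoutliers at $x=2$, and $\ell<k$ outliers at $x=4$ moving on linear paths. Use the LPTN with $\rho\approx4.08$. For every known $\theta$ the model is wholly robust. For unknown $\theta$,
$$\mu\ge1,\qquad\kappa_0=1-\rho<0,\qquad\kappa^*=\rho(\ell-1).$$
The posteriors are proper, and Theorems 2 and 3 give the following conclusions.

- With one outlier and the prior $1/\sigma$, every limit of the posterior of $\beta$ gives positive mass to the finite set $\{y_i/x_i:i\in K\}$.
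- With two outliers and the prior $1/[\sigma(1+\theta^2)]$, every limit gives this set mass one.

Both conclusions hold however large $k$ is. On the other hand, by Theorem 1, replacing the Cauchy factor by a normal density restores whole robustness.

## 4 Conclusion

We have extended whole robustness to regression with an unknown log-linear variance function. Besides a counting condition on the location, the prior on the heteroscedasticity parameter must have a tail exponent larger than $\kappa^*$. Under (4) these conditions are exact, and violating the second makes the limiting posterior of the coefficients partly or entirely singular in the setting of Theorem 3. A normal prior on $\theta$ satisfies the second condition for every design, which makes it a safe default.

The results are limits with $n$ and the covariates fixed. They do not say how large an outlier must be before the failure becomes visible. Necessity is claimed only under (4).

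## References

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Desgagné, A. (2015). Robustness to outliers in location–scale parameter model using log-regularly varying distributions. *Ann. Statist.* **43**, 1568–1595.

Desgagné, A. and Gagnon, P. (2019). Bayesian robustness to outliers in linear regression and ratio estimation. *Braz. J. Probab. Stat.* **33**, 205–221. arXiv:1612.05307.

Fernández, C. and Steel, M. F. J. (1999). Multivariate Student-t regression models: pitfalls and inference. *Biometrika* **86**, 153–167.

Gagnon, P. (2025). Simple proof of robustness for Bayesian heavy-tailed linear regression models. arXiv:2501.06349.

Gagnon, P., Desgagné, A. and Bédard, M. (2020). A new Bayesian approach to robustness against outliers in linear regression. *Bayesian Anal.* **15**, 389–414.

Hamura, Y., Irie, K. and Sugasawa, S. (2022). Log-regularly varying scale mixture of normals for robust regression. *Comput. Statist. Data Anal.* **173**, 107517.

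Hamura, Y., Irie, K. and Sugasawa, S. (2024). Posterior robustness with milder conditions: contamination models revisited. arXiv:2303.00281.

Harvey, A. C. (1976). Estimating regression models with multiplicative heteroscedasticity. *Econometrica* **44**, 461–465.

O'Hagan, A. and Pericchi, L. (2012). Bayesian heavy-tailed models and conflict resolution: a review. *Braz. J. Probab. Stat.* **26**, 372–401.

Weinberg, S. (1960). High-energy behavior in quantum field theory. *Phys. Rev.* **118**, 838–849.

## 5 Supplementary Material: Proofs

### 5.1 Notation and Lemmas

Throughout, $\omega$ is large. Constants may depend on the fixed ingredients of the model, on $\delta$ and on the exponents chosen. They never depend on $\beta$, $\gamma$, $\omega$ or the sizes of the outliers. We often use $\langle u+v\rangle\le2\langle u\rangle\langle v\rangle$. Put
$$r_i=y_i-x_i^T\beta,\qquad s_i=\log\sigma_i,\qquad\tau=\max\big(1,\min_i\sigma_i\big),\qquad M=\rho n+d+2,$$
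and $\phi_i=\sigma_i^{-1}f(r_i/\sigma_i)$. For $r_i\ne0$ we have $\phi_i=h(\log|r_i|-s_i)/|r_i|$.

The functions $f$ and $h$ are bounded, and $h(u)\asymp e^u$ for $u\le1$. Together with (2), this gives
$$h(u+u')\asymp h(u)\qquad\text{for }u\in\mathbb R\text{ and bounded }u'.\tag{5}$$
It also gives $h(u)\lesssim h(\langle u\rangle)\langle(-u)^+\rangle^{-M}$. Applying (2) once more, we obtain for $u\ge0$ and $s\in\mathbb R$
$$\frac{h(u-s)}{h(u)}\lesssim\langle s\rangle^\eta\left(\frac{\langle u\rangle}{\langle u-s\rangle}\right)^\rho\langle(s-u)^+\rangle^{-M}.\tag{6}$$
Here $\eta>0$ is arbitrary, and $\eta=0$ is allowed for log-Pareto tails.

To treat the two schemes together, we introduce two polyhedral cones $\mathcal T_x,\mathcal T_z\subset\mathbb R^n$ and vectors $\tilde y\in\mathcal T_x$, $t\in\mathcal T_z$. All vectors in these cones vanish on $K$. Their coordinates in $L$ are as follows.

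- In the linear scheme, $\mathcal T_x$ and $\mathcal T_z$ are the rays generated by $(b_i)_{i\in L}$ and $(1)_{i\in L}$. We set $\tilde y_i=b_i\omega$ and $t_i=\log\omega$.
- In the free scheme, $\mathcal T_x=\{u:b_iu_i\ge0,\ i\in L\}$ and $\mathcal T_z=\{u:u_i\ge0,\ i\in L\}$. We set $\tilde y_i=y_i$ and $t_i=\log|y_i|$.

In both schemes, for all $i\le n$,
$$y_i=\tilde y_i+O(1),\qquad\log\langle y_i\rangle=t_i+O(1),\qquad f(y_i)\asymp h(t_i)/\langle\tilde y_i\rangle.\tag{7}$$

Bounding an integral by counting powers and dimensions on subspaces is the idea of Weinberg (1960). We need a version that allows one-sided factors and is uniform over a cone of parameters, and we prove it in full. In Lemmas 1 to 3, $t$ denotes an arbitrary point of the cone.

**Lemma 1.** *Let $\mathcal T\subseteq\mathbb R^n$ be a polyhedral cone. Let $\mathcal F$ be a finite set of linear forms in $(v,t)\in\mathbb R^q\times\mathbb R^n$ that contains the coordinates of $v$. Consider a finite product $\Psi=\prod_j\langle\psi_j\rangle^{-\alpha_j}$, where $\alpha_j\in\mathbb R$ and each $\psi_j$ is the maximum of $0$ and some of the forms $\pm\lambda$, $\lambda\in\mathcal F$. Define*
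$$W(g,t)=\sum_j\alpha_j\mathbf 1\{\psi_j(g,t)>0\},\qquad E(g,t)=q-\operatorname{rank}\{\lambda(\cdot,0):\lambda\in\mathcal F,\ \lambda(g,t)=0\}.$$
*Suppose that, for all $t\in\mathcal T$, $W(0,t)\ge0$ and $W(g,t)-E(g,t)\ge\Delta$ whenever $g\ne0$. Then, for every $\nu<\Delta$,*
$$\sup_{t\in\mathcal T}\int\langle v\rangle^\nu\,\Psi(v,t)\,dv<\infty.$$

*Proof.* Enlarging $\mathcal F$ cannot increase $E$, so we may assume that it contains the forms whose signs define $\mathcal T$. Fix $(v,t)$ with $t\in\mathcal T$. For $u\ge1$, put
$$W_u=\sum_j\alpha_j\mathbf 1\{\psi_j(v,t)>u\},\qquad E_u=q-\operatorname{rank}\{\lambda(\cdot,0):|\lambda(v,t)|\le u\}.$$
Scan the forms in increasing order of $|\lambda(v,t)|$, and keep a form whenever its restriction $\lambda(\cdot,0)$ is independent of the restrictions already kept. This gives a set $\mathcal B$ of $q$ forms, exactly $E_u$ of which satisfy $|\lambda(v,t)|>u$. Since $\log\langle x\rangle=\int_1^\infty\mathbf 1\{|x|>u\}\,du/u$,
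$$\Psi(v,t)\prod_{\lambda\in\mathcal B}\langle\lambda(v,t)\rangle=\exp\Big\{-\int_1^\infty(W_u-E_u)\,\frac{du}u\Big\}.\tag{8}$$

Given $A>1$, call $u$ *regular* if no $|\lambda(v,t)|$ lies in $[u/A,Au]$. The other values of $u$ have measure at most $2|\mathcal F|\log A$ for $du/u$.

For regular $u$, let $(g,t')$ be the orthogonal projection of $(v,t)$ on the common kernel of the forms with $|\lambda(v,t)|<u/A$. There are finitely many subsets of $\mathcal F$, so the projection changes the value of each form by at most $Cu/A$, with $C$ depending only on $\mathcal F$. Choose $A$ with $A^2>C$. Then the forms with $|\lambda(v,t)|\le u$ vanish at $(g,t')$, and the others keep their strict signs. It follows that $t'\in\mathcal T$, that $W_u=W(g,t')$ and $E_u=E(g,t')$, and that $g\ne0$ exactly when $u<\|v\|$.

Thus $W_u-E_u\ge\Delta$ for regular $u<\|v\|$. For the other regular $u$ we have $W_u-E_u\ge0$, because $E(0,t')=0$. Since $W_u-E_u$ is bounded, (8) yields
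$$\Psi(v,t)\lesssim\langle v\rangle^{-\Delta}\sum_{\mathcal B}\prod_{\lambda\in\mathcal B}\langle\lambda(v,t)\rangle^{-1},$$
where the sum is over all sets of $q$ forms with independent restrictions.

Integrate one of these products over $\|v\|\le2^j$, taking the $\lambda(v,t)$ as variables. Each ranges over an interval of length $O(2^j)$, so the integral is $O((j+1)^q)$, uniformly in $t$. The integral in the lemma is therefore at most a constant times $\sum_{j\ge0}2^{j(\nu-\Delta)}(j+1)^q$. ∎

**Lemma 2.** *If $\mu\ge1$ and $\nu<\mu$, then*
$$\sup_{t\in\mathcal T_x}\int\langle\beta\rangle^\nu\prod_{i=1}^n\frac{\langle t_i\rangle}{\langle t_i-x_i^T\beta\rangle}\,d\beta<\infty.$$

*Proof.* We apply Lemma 1 with the forms $t_i$, $t_i-x_i^T\beta$ and the coordinates of $\beta$. Here
$$W(c,t)=\sum_i\big(\mathbf 1\{x_i^Tc\ne t_i\}-\mathbf 1\{t_i\ne0\}\big),$$
so $W(0,t)=0$. For $c\ne0$, set
$$P'=\{i\in L:x_i^Tc=t_i\ne0\},\qquad S=(K\setminus N_x(c))\cup P',\qquad j=p-\operatorname{rank}\{x_i:i\in S\}.$$
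Then $W-E\ge|N_x(c)|-|P'|-j$. Since $\mu\ge1$, the nonoutlying $x_i$ span $\mathbb R^p$. We can therefore choose $j$ indices in $N_x(c)$ whose vectors complete $(x_i)_{i\in S}$ to a spanning family.

If $P'\ne\emptyset$, take $c'$ with $x_i^Tc'=x_i^Tc$ on $S$ and $x_i^Tc'=0$ at the chosen indices. Then $c'\ne0$ and $|N_x(c')|\le|N_x(c)|-j$. After multiplying $c'$ by a positive number, $P'\subseteq P_x(c')$. Hence $W-E\ge\mu$.

If $P'=\emptyset$, then $j\ge1$. Take $c'\ne0$ orthogonal to $(x_i)_{i\in S}$ and to $j-1$ of the chosen vectors. Then $W-E\ge|N_x(c')|-1\ge\mu$. ∎

Call a set $I$ of indices *independent* if $(x_i)_{i\in I}$ is linearly independent; the empty set is included. Define
$$G(\gamma,t)=\prod_{i=1}^n\langle(s_i-t_i)^+\rangle^{-M}\sum_{I\text{ independent}}\ \prod_{i\notin I}\left(\frac{\langle t_i\rangle}{\langle t_i-s_i\rangle}\right)^\rho.$$

**Lemma 3.** *If $\kappa>\kappa^*$ and $\nu<\min(1,\kappa-\kappa^*)$, then*
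$$\sup_{t\in\mathcal T_z}\int\langle\gamma\rangle^\nu\langle\theta\rangle^{-\kappa}G(\gamma,t)\,d\gamma<\infty.$$

*Proof.* We apply Lemma 1 to each term $I$, with the forms $t_i$, $t_i-\bar z_i^T\gamma$ and the coordinates of $\gamma$. Now
$$W(g,t)=\kappa\mathbf 1\{g_\theta\ne0\}+M\,\#\{i:\bar z_i^Tg>t_i\}+\rho\sum_{i\notin I}\big(\mathbf 1\{\bar z_i^Tg\ne t_i\}-\mathbf 1\{t_i\ne0\}\big).$$
Since all $t_i\ge0$, $W(0,t)=0$. For $g\ne0$ there are three cases.

First, if $\bar z_i^Tg>t_i$ for some $i$, then $W-E\ge M-\rho n-(d+1)\ge1$.

Second, suppose that $\bar z_i^Tg\le t_i$ for all $i$ and that $g_\theta=0$. Then $g_0<0$ and $E\le1$. All terms of the sum are nonnegative, and at least $k-p$ of them equal 1. Hence $W-E\ge\rho(k-p)-1\ge1$.

Third, suppose that $\bar z_i^Tg\le t_i$ for all $i$ and that $g_\theta\ne0$. Then $g\in\mathcal G$. In both schemes the set $P'=\{i\in L:\bar z_i^Tg=t_i>0\}$ is contained in $P(g)$. Since $I$ is independent, $|N(g)\setminus I|\ge\operatorname{df}(g)$. Therefore
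$$W\ge\kappa+\rho\operatorname{df}(g)-\rho|P'|,\qquad E\le D(g)+|P(g)\setminus P'|.$$
As $\rho\ge1$, this gives $W-E\ge\kappa-\kappa^*$. ∎

The next lemma integrates out $\beta$. Nearly interpolated observations are handled by taking their residuals as variables of integration, as in Desgagné and Gagnon (2019) and Gagnon, Desgagné and Bédard (2020).

**Lemma 4.** *If $\mu\ge1$, $0\le\nu<\min(\mu,k-p-1)$ and $\eta>0$, then*
$$\tau\int(\tau+\|\beta\|)^\nu\,\frac{\prod_{i=1}^n\phi_i}{\prod_{i\in L}f(y_i)}\,d\beta\lesssim\langle\gamma\rangle^{n\eta}\,G(\gamma,t).$$
*For log-Pareto tails, $\eta=0$ is allowed.*

*Proof.* Fix $\gamma$. Let $R_i=\max(\tau,|r_i|)$ and $\Lambda=\log(e+\tau+\|\beta\|)$. The ratio $R_i/\langle y_i\rangle$ lies between $(1+|x_i^T\beta|)^{-1}$ and $1+\tau+|x_i^T\beta|$. By (7),
$$|\log R_i-t_i|\lesssim\Lambda.\tag{9}$$
Put $I(\beta)=\{i:|r_i|<\delta\}$ if $\tau=1$, and $I(\beta)=\emptyset$ if $\tau>1$. This set is independent by (1), because $\sum_J\chi_iy_i=\sum_J\chi_ir_i$.

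For $i\notin I(\beta)$ we have $\phi_i\lesssim h(\log R_i-s_i)/R_i$. Indeed, there is equality if $|r_i|\ge\tau$. If $\tau=1$ and $\delta\le|r_i|<1$, the bound follows from (5). If $\tau>1$ and $|r_i|<\tau$, then $\tau\le\sigma_i$ and both sides are of order $1/\sigma_i$.

Apply (6) with $u=t_i$ and $s=s_i+t_i-\log R_i$. By (9), replacing this $s$ by $s_i$ on the right of (6) costs at most a constant times a fixed power $\Lambda^C$. Using (7), we get for $i\notin I(\beta)$
$$\frac{\phi_i}{f(y_i)}\lesssim\Lambda^C\,\frac{\langle\tilde y_i\rangle}{R_i}\,\langle\gamma\rangle^\eta\left(\frac{\langle t_i\rangle}{\langle t_i-s_i\rangle}\right)^\rho\langle(s_i-t_i)^+\rangle^{-M}.\tag{10}$$
For $i\in I(\beta)$ we have $R_i=1$, so $t_i\lesssim\Lambda$ by (9). Then (2) and (7) give
$$\frac{\phi_i}{f(y_i)}\lesssim\Lambda^C\,\frac{\langle\tilde y_i\rangle}{R_i}\,\phi_i.\tag{11}$$

Let $S$ be a unit cube in $\mathbb R^p$ and $I$ an independent set. Complete $(x_i)_{i\in I}$ to a basis with coordinate vectors and change variables. Since $f$ is a bounded density and $t_i\ge0$,
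$$\int_S\prod_{i\in I}\phi_i\mathbf 1\{|r_i|<\delta\}\,d\beta\lesssim\prod_{i\in I}\min(1,e^{-s_i})\lesssim\prod_{i\in I}\langle(s_i-t_i)^+\rangle^{-M}.\tag{12}$$

The quantities $\Lambda$, $R_i$ and $\tau+\|\beta\|$ vary by bounded factors on $S$, and $\prod_{i\in K}f(y_i)$ is a constant. Multiply (10) and (11) over $i$, integrate over $S\cap\{I(\beta)=I\}$ using (12), and sum over $I$ and over a tiling by unit cubes. The left side of the lemma is then at most a constant times $\langle\gamma\rangle^{n\eta}G(\gamma,t)$ times
$$\tau\int(\tau+\|\beta\|)^\nu\Lambda^{nC}\prod_{i=1}^n\frac{\langle\tilde y_i\rangle}{R_i}\,d\beta.\tag{13}$$

It remains to bound (13). Choose $\nu'$ with $\nu<\nu'<\min(\mu,k-p-1)$, and substitute $\beta=\tau\beta'$. We have $(\tau+\|\beta\|)^\nu\Lambda^{nC}\lesssim(\tau\langle\beta'\rangle)^{\nu'}$ and $R_i\asymp\tau\langle\tilde y_i/\tau-x_i^T\beta'\rangle$. Also $\langle\tilde y_i\rangle\le\tau\langle\tilde y_i/\tau\rangle$ on $L$, while $\tilde y_i=0$ on $K$. Hence (13) is at most a constant times
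$$\tau^{1+\nu'+p-k}\int\langle\beta'\rangle^{\nu'}\prod_{i=1}^n\frac{\langle\tilde y_i/\tau\rangle}{\langle\tilde y_i/\tau-x_i^T\beta'\rangle}\,d\beta'.$$
The exponent of $\tau\ge1$ is negative. The integral is bounded by Lemma 2, since $\tilde y/\tau\in\mathcal T_x$. ∎

Lemmas 2 to 4 and their proofs remain valid for a fixed sample with $L=\emptyset$. Both cones are then $\{0\}$, and $(\mu,\kappa^*)$ becomes $(\mu_0,\kappa_0)$. When they are applied to the subsample $K$, with the same $M$, the function $G$ becomes
$$G_K(\gamma)=H(\gamma)\prod_{i\in K}\langle s_i^+\rangle^{-M},\qquad H(\gamma)=\sum_{I\subseteq K\text{ independent}}\ \prod_{i\in K\setminus I}\langle s_i\rangle^{-\rho}.$$

From now on we integrate in the coordinates $(\beta,\gamma)$. The prior density becomes $\sigma\pi\lesssim\tau\langle\theta\rangle^{-\kappa}$. Put
$$Q_k=\sigma\pi\prod_{i\in K}\phi_i,\qquad Q=Q_k\prod_{i\in L}\frac{\phi_i}{f(y_i)}.$$
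Then $\int Q_k=m(\mathbf y_k)$ and $\int Q=m(\mathbf y_n)/\prod_{i\in L}f(y_i)$. For $i\in L$, Definition 1 gives
$$\frac{\phi_i}{f(y_i)}=\frac{|y_i|}{|r_i|}\,\frac{h(\log|r_i|-s_i)}{h(\log|y_i|)}\to1\quad\text{uniformly on compact sets of }(\beta,\gamma).\tag{14}$$
This is the location–scale invariance of Desgagné (2015).

### 5.2 Proof of Proposition 1

Apply Lemma 4, with $\nu=0$ and $\eta$ small, and then Lemma 3 to the subsample $K$. The bound on the prior remains valid because $\min_{i\le n}\sigma_i\le\min_{i\in K}\sigma_i$. This gives $m(\mathbf y_k)<\infty$.

For a fixed sample $\mathbf y_n$, regard all $n$ observations as nonoutliers. This cannot decrease $\mu_0$. It cannot increase $\kappa_0$ either: the set $\mathcal G$ can only shrink, $\operatorname{df}(g)$ can only increase, and $D(g)$ can only decrease. The same argument thus gives $m(\mathbf y_n)<\infty$. ∎

### 5.3 Proof of Theorem 1

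Propriety follows from Proposition 1. Let $0\le\nu<\nu'<\min(\mu,k-p-1)$. By Lemmas 4 and 3, for a small enough $\eta>0$,
$$\int(\tau+\|\beta\|)^{\nu'}\langle\gamma\rangle^\eta\,Q\,d\beta\,d\gamma\lesssim1.$$
By (14) and Fatou's lemma, the same bound holds for $Q_k$.

The function $(\tau+\|\beta\|)^{\nu'-\nu}\langle\gamma\rangle^\eta$ tends to infinity with $\|(\beta,\gamma)\|$. Hence the integral of $(\tau+\|\beta\|)^\nu(Q+Q_k)$ outside a large compact set is small, uniformly in the sample. On the compact set, $Q_k$ is bounded and (14) applies. Therefore
$$\int(\tau+\|\beta\|)^\nu\,|Q-Q_k|\,d\beta\,d\gamma\to0.$$

Taking $\nu=0$ proves (a). Dividing by the normalising constants proves (c), which implies (d). Results (b) and (e) follow from (a) and (14), since the prior and the likelihood of the nonoutliers are bounded on compact sets. ∎

### 5.4 Proof of Theorem 2

We first record two estimates that hold under (4). If $\|\beta\|\le\sqrt\omega$, then $|r_i|\asymp|y_i|$ for $i\in L$. By (5), on this region,
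$$Q\asymp U(\gamma)\prod_{i\in K}\phi_i,\qquad\text{where}\quad U(\gamma)=\langle\theta\rangle^{-\kappa}\prod_{i\in L}\frac{h(t_i-s_i)}{h(t_i)}.\tag{15}$$

Next, there is a constant $C_0$ such that, for each fixed $A\ge0$,
$$\int_{\|\beta\|\le C_0}\prod_{i\in K}\phi_i\,d\beta\gtrsim H(\gamma)\qquad\text{whenever }\max_{i\in K}s_i\le A.\tag{16}$$
To see this, fix an independent $I\subseteq K$ and complete $(x_i)_{i\in I}$ to a basis with coordinate vectors. Consider the $\beta$ for which $|r_i|\le\min(1,\sigma_i)$ on $I$ and the added coordinates lie in $[-1,1]$. These $\beta$ lie in a fixed bounded set, and their volume is of order $\prod_I\sigma_i$. For them, $\phi_i\gtrsim1/\sigma_i$ on $I$.

For $i\in K\setminus I$, either $|r_i|\le\sigma_i$ and $\phi_i\gtrsim1$, or $0<\log|r_i|-s_i\lesssim\langle s_i\rangle$ with $|r_i|$ bounded. In both cases $\phi_i\gtrsim\langle s_i\rangle^{-\rho}$. The integral thus dominates each of the finitely many terms of $H$, which proves (16).

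**Case $\mu\le0$.** There is a $c\ne0$ with $|N_x(c)|\le|P_x(c)|$. Indeed, take $c$ attaining $\mu$. If $P_x(c)$ is empty, then $|N_x(c)|\le1$. By the spanning assumption of Section 2.1, at least two of the $x_i^Tc$ are nonzero, so one of them belongs to an outlier $i$. Rescale $c$ so that $x_i^Tc=b_i$.

In the linear scheme, let $T=\omega$. In the free scheme, let $T\to\infty$ and choose samples satisfying (1), with $y_i=Tx_i^Tc+O(1)$ on $P_x(c)$ and $y_i=Tb_i+O(1)$ on the rest of $L$. Consider the set
$$\{\|\beta-Tc\|\le1,\ \|\gamma\|\le1\}.$$
There $r_i$ is bounded for $i\in(K\setminus N_x(c))\cup P_x(c)$, and $|r_i|\asymp T$ for all other $i$. By (5), the integral of $Q$ over this set is of order $f(T)^{|N_x(c)|-|P_x(c)|}$. It is therefore bounded away from zero.

**Case $\kappa\le\kappa^*$.** Let $g$ attain the maximum in (3).

In the linear scheme, rescale $g$ so that $\max_{i\in L}\bar z_i^Tg=1$ if this maximum is positive, and put $\alpha_i=1$ and $T=\log\omega$. In the free scheme, put $\alpha_i=\bar z_i^Tg$ on $P(g)$ and $\alpha_i=1$ on the rest of $L$, and choose samples satisfying (1) with $|y_i|=e^{\alpha_iT}+O(1)$. In both schemes, for $i\in L$, we have $t_i=\alpha_iT+O(1)$ and $\bar z_i^Tg\le\alpha_i$, with equality exactly on $P(g)$.

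Let $V$ be the orthogonal complement of $\{\bar z_i:i\in(K\setminus N(g))\cup P(g)\}$, of dimension $D(g)$. For a small fixed $\varepsilon>0$, let
$$\Gamma_T=\{Tg+u+u':u\in V,\ \|u\|\le\varepsilon T,\ u'\in V^\perp,\ \|u'\|\le1\}.$$
Its volume is of order $T^{D(g)}$. On $\Gamma_T$, for large $T$:

- $\|\theta\|\asymp T$;
- $s_i=O(1)$ on $K\setminus N(g)$, and $-s_i\asymp T$ on $N(g)$;
- $t_i-s_i=O(1)$ on $P(g)$, and $t_i-s_i\asymp T$ on $L\setminus P(g)$.

Hence $U\asymp T^{\rho|P(g)|-\kappa}$. Taking for $I$ a maximal independent subset of $N(g)$ gives $H\gtrsim T^{-\rho\operatorname{df}(g)}$. By (15) and (16),
$$\int_{\Gamma_T}\int_{\|\beta\|\le C_0}Q\,d\beta\,d\gamma\gtrsim T^{\kappa^*-\kappa}.$$

**Conclusion.** In both cases the sequence is balanced, and $Q$ has mass bounded away from zero on sets that eventually avoid each compact set. By (14), $\liminf\int Q>\int Q_k$, that is, $\limsup w<1$. If $\kappa<\kappa^*$, the second construction gives $\int Q\to\infty$ and $w\to0$.

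Thus (a) fails. By (14), on compact sets the left sides of (b) and (e) equal $w+o(1)$ times their positive right sides, so these results fail. The same relation holds for the posterior probability of a fixed ball in $(\beta,\gamma)$, so (c) and (d) fail too. ∎

### 5.5 Proof of Theorem 3

The posteriors are proper by Proposition 1. Fatou's lemma gives $\liminf\int Q\ge\int Q_k>0$, so $w_\infty\le1$.

**Step 1: tightness.** For a balanced sequence, $G(\gamma,t)\lesssim(\log\omega)^{\rho\ell}G_K(\gamma)$. Since $\kappa>\kappa_0$, Lemma 3 applied to $K$ shows that $\langle\theta\rangle^{-\kappa}G_K$ is integrable. Lemma 4 with $\nu=1/2$ and $\eta=0$ then gives
$$\int_{\|\beta\|>\sqrt\omega}Q\,d\beta\,d\gamma\lesssim\omega^{-1/4}(\log\omega)^{\rho\ell}\to0.$$

On the remaining region, (15) and Lemma 4 applied to $K$ give
$$\int_{\|\beta\|\le\sqrt\omega}\langle\beta\rangle^{1/2}Q\,d\beta\,d\gamma\lesssim\int G_KU\,d\gamma.$$
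Let $\Omega_0=\{\max_Ks_i\le0\}$ and $\Omega_j=\{j-1<\max_Ks_i\le j\}$ for $j\ge1$. Lowering $\log\sigma$ by $j$ sends $\gamma\in\Omega_j$ to a point $\gamma'\in\Omega_0$ and preserves volume. For log-Pareto tails, $h(u)\lesssim j^\rho h(u+j)$ for all real $u$. Also $\langle s\rangle^{-\rho}\lesssim j^\rho\langle s-j\rangle^{-\rho}$. Hence $(HU)(\gamma)\lesssim j^{\rho n}(HU)(\gamma')$.

Since $G_K\lesssim j^{-M}H$ on $\Omega_j$, we obtain
$$\int G_KU\,d\gamma\lesssim\Big(1+\sum_{j\ge1}j^{\rho n-M}\Big)\int_{\Omega_0}HU\,d\gamma\lesssim\int Q.$$
The last step uses $M\ge\rho n+2$, (15) and (16). Markov's inequality now shows that the distributions of $\beta\mid\mathbf y_n$ are tight.

**Step 2: behaviour away from $\mathcal Z$.** Let $B\subset\mathbb R^p\setminus\mathcal Z$ be compact. We claim that
$$\lim_{R\to\infty}\limsup_{\omega\to\infty}\mathbb P(\beta\in B,\ \|\gamma\|>R\mid\mathbf y_n)=0.\tag{17}$$
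By the spanning assumption, $\max_K|s_j|\ge\varepsilon\|\gamma\|$ for some $\varepsilon>0$. It suffices to treat, for each $j\in K$, the regions $s_j\ge\varepsilon\|\gamma\|$ and $s_j\le-\varepsilon R$.

In the first region, $\phi_j\lesssim e^{-\varepsilon\|\gamma\|}$. For $\beta\in B$ the other nonoutlying factors are bounded, since their residuals stay away from zero. Also $U\lesssim\langle\gamma\rangle^{\rho\ell}$ by (6). Hence $Q\lesssim e^{-\varepsilon\|\gamma\|}\langle\gamma\rangle^{\rho\ell}$ there, and this region contributes nothing to (17).

For the second region, note that the hyperplanes forming $\mathcal Z$ are distinct by (1). Choose a closed ball $B_j$ centred on $\{r_j=0\}$ that meets none of the other hyperplanes. By (5) and (15), for $\beta\in B\cup B_j$ and all $\gamma$,
$$Q\asymp\phi_j\,U(\gamma)\prod_{i\in K\setminus\{j\}}h(-s_i).$$
When $s_j\le-\varepsilon R\le-1$, we have $\int_B\phi_j\,d\beta\lesssim R^{-\rho}$ and $\int_{B_j}\phi_j\,d\beta\gtrsim1$. Therefore
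$$\mathbb P(\beta\in B,\ s_j\le-\varepsilon R\mid\mathbf y_n)\lesssim R^{-\rho}\,\mathbb P(\beta\in B_j\mid\mathbf y_n)\le R^{-\rho}.$$
This proves (17).

**Step 3: the limit.** By (14) and (17),
$$\int_B\big|\pi(\beta\mid\mathbf y_n)-w\,\pi(\beta\mid\mathbf y_k)\big|\,d\beta\to0$$
for every compact $B$ disjoint from $\mathcal Z$. Any weak limit therefore agrees with $w_\infty\pi(\beta\mid\mathbf y_k)\,d\beta$ on the open set $\mathbb R^p\setminus\mathcal Z$. By Step 1 the limit is a probability measure. Its remaining mass $1-w_\infty$ lies on $\mathcal Z$. ∎

### 5.6 Proofs of the Corollaries

*Proof of Corollary 1.* Every $c\ne0$ has $|N_x(c)|\ge k-p+1$. Hence $\mu\ge k-p+1-\ell\ge1$ in both cases. Case 1 follows because $\kappa^*\le\rho\ell+d+1$.

In case 2, take $g\in\mathcal G$ and put $j=|K\setminus N(g)|$. Then $j\le d$ and $\operatorname{df}(g)\ge k-j-p$. If $P(g)\ne\emptyset$, its vectors $\bar z_i$ are not orthogonal to $g$, so $D(g)\le d-j$. The expression in (3) is then at most
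$$\rho(\ell-k+j+p)+d-j\le\rho(\ell+p+d-k)<0.$$
If $P(g)=\emptyset$, then $D(g)=d+1-j$, and the expression is at most $\rho(p+d+1-k)<0$. Thus $\kappa^*<0$. ∎

*Proof of Corollary 2.* Since $N_x(c)=K$ for all $c\ne0$, the value of $\mu$ follows from its definition.

If $g\in\mathcal G$ and $g_\theta>0$, the function $z\mapsto g_0+g_\theta z$ vanishes at some $z_0\ge\log x_{\max}$. When $z_0=\log x_{\max}$, we have $\operatorname{df}(g)=k_\uparrow-1$, $|P(g)|=\ell_\uparrow$ and $D(g)=\mathbf 1\{\ell_\uparrow=0\}$. The expression in (3) equals
$$\max(1,\rho\ell_\uparrow)-\rho(k_\uparrow-1).$$
When $z_0>\log x_{\max}$, we have $\operatorname{df}(g)=k-1\ge k_\uparrow$ and $\rho|P(g)|+D(g)\le\max(1,\rho\ell_\uparrow)+1$. Since $\rho\ge1$, the expression is no larger. The case $g_\theta<0$ is symmetric, which proves the formula for $\kappa^*$.

For $\rho>1$, the inequality $\max(1,\rho\ell_\bullet)<\rho(k_\bullet-1)$ is equivalent to $k_\bullet\ge\ell_\bullet+2$. Theorems 1 and 2 with $\kappa=0$ complete the proof. ∎
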